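# Critical gains for a Landweber algorithm that takes one measurement per step

Claude

*Autonomous unpublished manuscript*

**Abstract**

This Note concerns a linear ill-posed equation on a closed convex subset of a Hilbert space. Its right-hand side is measured repeatedly, with i.i.d. centred errors of finite variance. We feed the running mean to a projected Landweber algorithm, damped by a nonincreasing gain $a_m\to0$, and ask when it converges almost surely to the pseudo-solution of the exact equation. It does so for all problems with attainable data if and only if $\liminf ma_m>0$, so no iterated logarithm is needed. It does so for all problems having a pseudo-solution if and only if $\sum m^{-1}e^{-\varepsilon ma_m}<\infty$ for every $\varepsilon>0$. For attainable data, a source condition of order at most $1/2$ and a matching gain, the classical rate holds almost surely without logarithmic loss. Under Cramér's condition we also find the two criteria for almost complete convergence.

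**Résumé**

**Gains critiques pour un algorithme de Landweber recevant une mesure par itération.** Nous étudions un algorithme de Landweber projeté et amorti, alimenté par la moyenne courante de mesures i.i.d., sans biais et de variance finie. Nous caractérisons les gains décroissants qui assurent la convergence presque sûre, d'une part pour tous les problèmes à données atteignables, d'autre part pour tous ceux qui admettent une pseudo-solution. Le logarithme itéré n'intervient que dans le second cas.

## Version française abrégée

On cherche la pseudo-solution de $Ax=u_{ex}$ sur un convexe fermé $M$ d'un espace de Hilbert. L'itération $m$ de l'algorithme (4) utilise la moyenne des $m$ premières mesures et un gain $a_m$ qui décroît vers zéro.

La loi du logarithme itéré suggère la condition $ma_m/\log\log m\to\infty$. Lorsque $ma_m$ est croissante, cette condition est nécessaire et suffisante pour traiter tous les problèmes admettant une pseudo-solution. Si l'on se restreint aux données atteignables, la condition exacte devient $\liminf ma_m>0$. Sous la condition de Cramér, les critères de convergence presque complète sont respectivement $ma_m/\log m\to\infty$ et $\liminf ma_m/\log m>0$.

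## 1. Introduction

Throughout, $H$ is a real separable Hilbert space, $A:H\to H$ is a linear operator with $\|A\|\le1$, not necessarily injective, and $M\subset H$ is nonempty, closed and convex. We wish to solve
$$Ax=u_{ex},\qquad x\in M,\tag{1}$$
from the measurements
$$u_i=u_{ex}+\xi_i,\qquad i\ge1.\tag{2}$$
The errors $\xi_i$ are i.i.d. and centred, with $\mathbb E\|\xi_1\|^2<\infty$. We write $\bar u_m$ for the mean of $u_1,\dots,u_m$. Only for almost complete convergence do we require Cramér's condition: for some $\sigma,L>0$,
$$\mathbb E\|\xi_1\|^q\le\tfrac12\,q!\,\sigma^2L^{q-2},\qquad q=2,3,\dots\tag{3}$$

Dahmani and Bouhmila [2] first average a fixed sample. They then run a Landweber iteration, perturbed by a term $a_m\xi_m$ with $ma_m$ convergent, towards the pseudo-solution of the *averaged* equation. We ask whether the two steps can be merged. If one measurement arrives at each iteration and the gain $a_m$ serves as a damping, which gains lead to the pseudo-solution of the *exact* equation? In particular, is a gain of order $1/m$ enough? The answer rests on two notions.

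### 1.1. Pseudo-solution

A *quasi-solution* of (1) is a minimizer of $\|Ax-u_{ex}\|$ on $M$. We always assume that one exists. The quasi-solutions form a closed convex set, whose element of least norm is the *pseudo-solution* $x_*$.

### 1.2. Attainable data

Let $P$ be the orthogonal projection onto the closure of $\operatorname{Im}A$. The data are *attainable* if $Pu_{ex}\in AM$, that is, if $A^*(Ax_*-u_{ex})=0$. This holds when (1) has a solution, and also when $M=H$.

Damped and projected Landweber iterations are classical for deterministic errors [1,3,11]. For repeated measurements, the closest results are those of Harrach, Jahn and Potthast [6] on linear methods and of Jin and Wang [7] on convex penalties. Their a priori rules give convergence in mean square when the squared error amplification is $o(m)$ for $m$ measurements, which corresponds here to $ma_m\to\infty$. Almost sure convergence is obtained in [6, §3.3] by inflating the noise level by $\sqrt{\log\log m}$ and applying the deterministic theory. We show that attainable data allow both margins to be removed, and that in general neither can be.

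## 2. Results

A *gain* is a positive nonincreasing sequence $(a_m)$ tending to zero. With $P_M$ the metric projection onto $M$, the algorithm is
$$x_{m+1}=P_M\left(\frac{x_m-A^*Ax_m+A^*\bar u_m}{1+a_m}\right),\qquad m\ge1.\tag{4}$$
A *problem* consists of $H,A,M,u_{ex}$ and an error law as in Section 1, together with a non-random starting point $x_1\in M$. Convergence is always in norm. The necessity statements below concern classes of problems: an individual problem may tolerate smaller gains.

**Theorem 1.** *Fix a gain. Then $x_m\to x_*$ almost surely for every problem with attainable data if and only if*
$$\liminf_{m\to\infty}ma_m>0.\tag{5}$$
*If (5) fails, there is a problem with $A$ injective, $M$ a cone, $u_{ex}=0$ and bounded errors for which $\limsup\|x_m\|=\infty$ almost surely.*

For $a_m=c/m$ and nonzero errors, the usual stability ratio $\|\bar u_m-u_{ex}\|^2/a_m$ does not tend to zero in probability, and it is almost surely unbounded. The algorithm converges nevertheless.

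**Theorem 2.** *Fix a gain. Then $x_m\to x_*$ almost surely for every problem if and only if*
$$\sum_m m^{-1}\exp(-\varepsilon ma_m)<\infty\quad\text{for every }\varepsilon>0.\tag{6}$$
*There is a single problem for which convergence fails with positive probability whenever (6) fails. In it, $A$ is compact and injective, $M$ is the positive cone of $\ell^2$, and the errors are one-dimensional and Gaussian.*

When $ma_m$ is nondecreasing, (6) means that $ma_m/\log\log m\to\infty$.

The next result uses a projected source condition of the kind introduced in [9].

**Theorem 3.** *Suppose that the data are attainable and that $x_*=P_M\big((A^*A)^\mu v\big)$, with $v\in H$ and $0<\mu\le1/2$. Let $c>0$ and take $a_m=c\,2^{-j/(1+2\mu)}$ for $2^j\le m<2^{j+1}$. Then*
$$\|x_m-x_*\|=O\big(m^{-\mu/(1+2\mu)}\big)\quad\text{almost surely}.$$

This is the rate obtained in mean square in [6,7]. The almost sure argument of [6] gives only $(m^{-1}\log\log m)^{\mu/(1+2\mu)}$.

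Recall that $x_m\to x_*$ *almost completely* (a.co) if $\sum_m\mathbb P\{\|x_m-x_*\|>\varepsilon\}<\infty$ for every $\varepsilon>0$.

**Theorem 4.** *Fix a gain and consider the problems satisfying (3).*

*(a) Convergence is almost complete for all those with attainable data if and only if $\liminf ma_m/\log m>0$.*

*(b) Convergence is almost complete for all of them if and only if $ma_m/\log m\to\infty$.*

**Corollary 1.** *Let $(a_m)$ be a gain with $ma_m\to c\in(0,\infty)$. For attainable data, (4) converges almost surely to $x_*$, even if the perturbation $a_m\xi_m$ of [2] is added to its numerator. The convergence of (4) need not be almost complete, and it can fail for non-attainable data.*

The iterated logarithm disappears for the following reason. For attainable data, the responses of the regularized problem to a fixed normalized error are square summable over the dyadic scales (Lemma 2). Brownian scaling turns this into an almost sure statement (Lemma 4).

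The passage from Gaussian to general errors (Lemma 3) uses the truncation idea of Major's invariance principle [8] and Lindeberg's replacement method; see [4,5] for vector-valued results. Comparing the iterates with a moving target (Lemma 1) is a device from online optimization [13]. The example in Theorem 2 is inspired by [12]. No result of [2] is used.

## Appendix A

Put $S_m=\xi_1+\dots+\xi_m$, $\delta_m=S_m/m$, $z_m=x_m-x_*$, $M_0=M-x_*$ and $r=u_{ex}-Ax_*$. Whenever an index $j$ is present, $N=2^j$.

Fix a decomposition $x_*=s+b$ such that $\langle b,z\rangle\ge0$ on $M_0$. Except in Theorem 3, we take $s=x_*$ and $b=0$. Let $R(z)=\|z\|^2+2\langle b,z\rangle$. For $d\in H$ and $\beta>0$, let $w(d,\beta)$ be the minimizer on $M_0$ of
$$G(z)=\|Az-r-d\|^2+\beta R(z).$$
Note that $w(0,\beta)=0$. For $a>0$ and $w\in M_0$, set
$$B(a,w)=\sup_{h\in M_0-w}\Big\{-2\langle s,h\rangle-\tfrac12\|h\|^2-\tfrac1{2a}\|Ah\|^2\Big\}\in[0,2\|s\|^2].$$
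When $s=x_*$,
$$B(a,w)\to0\quad\text{as }a\to0\text{ and }w\to0.\tag{7}$$
Indeed, suppose that the braces stay above $\varepsilon>0$ along a sequence $(a_k,w_k,h_k)$ with $a_k\to0$ and $w_k\to0$. Then $(h_k)$ is bounded and $Ah_k\to0$. A weak cluster point $h$ lies in $M_0\cap\ker A$ and satisfies $\langle x_*,h\rangle<0$. The segment $[x_*,x_*+h]$ consists of quasi-solutions, which contradicts the minimality of $\|x_*\|$.

**Lemma 1.** *If $0<\beta\le a_m$ and $w=w(d,\beta)$, then*
$$(1+a_m/2)\|z_{m+1}-w\|^2\le\|z_m-w\|^2+a_m\Theta_m,\tag{8}$$
*where*
$$\Theta_m=2\|\delta_m-d\|^2/a_m+(1-\beta/a_m)R(w)+B(a_m,w).$$
*Suppose that $[n,n')$ is cut into intervals $I_1,\dots,I_K$, and that (8) holds on $I_i$ with $w=w_i$ and $2\Theta_m\le\tau^2$. Then, for $n\le m\le n'$,*
$$\|z_m\|\le\tau+2\sum_i\|w_i\|+\|z_n\|\prod_{k=n}^{m-1}(1+a_k/2)^{-1/2}.\tag{9}$$

*Proof.* Let $F_m(x)=\|Ax-\bar u_m\|^2+a_m\|x\|^2$. The function $F_m(x)+\|x-x_m\|^2-\|A(x-x_m)\|^2$ dominates $F_m$. Up to a constant, it equals $1+a_m$ times the squared distance from $x$ to the point projected in (4). Hence
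$$(1+a_m)\|x_{m+1}-x\|^2\le\|x_m-x\|^2+F_m(x)-F_m(x_{m+1}),\qquad x\in M.\tag{10}$$
Again up to a constant,
$$F_m(x_*+z)=G(z)-2\langle\delta_m-d,Az\rangle+(a_m-\beta)R(z)+2a_m\langle s,z\rangle .$$
Let $h=z_{m+1}-w$. The optimality of $w$ gives $G(z_{m+1})-G(w)\ge\|Ah\|^2$, and $R\ge0$ on $M_0$. Therefore
$$F_m(x_*+w)-F_m(x_{m+1})\le2\|\delta_m-d\|^2-\tfrac12\|Ah\|^2+(a_m-\beta)R(w)-2a_m\langle s,h\rangle .$$
The right side is at most $a_m\Theta_m+\frac12a_m\|h\|^2$, so (10) gives (8).

If $2\Theta_m\le\tau^2$, then (8) and Minkowski's inequality on a two-point probability space give
$$(\|z_{m+1}-w\|-\tau)_+\le(1+a_m/2)^{-1/2}(\|z_m-w\|-\tau)_+ .$$
Iterate this on each $I_i$. Passing between $\|z_m\|$ and $\|z_m-w_i\|$ costs at most $\|w_i\|$ at each end, and (9) follows. □

**Lemma 2.** *Suppose that the data are attainable. Let $t_j,\beta_j>0$ be such that $t_j$ is nondecreasing, $t_j\beta_j$ is nonincreasing and $\beta_{j+1}\le\frac34\beta_j$. Then*
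$$\sum_jt_j^2\beta_j\|w(g/t_j,\beta_j)\|^2\le4\|g\|^2,\qquad g\in H.$$

*Proof.* Since $A^*r=0$, the vector $y_j=t_jw(g/t_j,\beta_j)$ minimizes
$$\|Ay-g\|^2+\beta_j\|y\|^2+2t_j\beta_j\langle b,y\rangle$$
on $t_jM_0$. The minimum $V_j$ lies in $[0,\|g\|^2]$. As $M_0$ is convex and contains $0$, we have $y_j\in t_{j+1}M_0$. Thus $V_{j+1}\le V_j-\frac14\beta_j\|y_j\|^2$. Sum over $j$. □

Let $\mathcal E$ be the closed span, for the supremum norm on $[0,2]$, of the functions $h\mathbf 1_{[t,2]}$ with $h\in H$ and $t$ dyadic. This separable space contains the continuous functions. Put $S^{(j)}(t)=S_{\lfloor Nt\rfloor}/\sqrt N$. Let $W$ be a Brownian motion in $H$ with the covariance $\Gamma$ of $\xi_1$.

**Lemma 3.** *For each $\varepsilon>0$ there is a summable sequence $(\pi_j)$ such that, for every $j$ and every 1-Lipschitz $f:\mathcal E\to\mathbb R$,*
$$\mathbb P\{f(S^{(j)})>9\varepsilon\}\le2\,\mathbb P\{f(W)>0\}+\pi_j .$$

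*Proof.* We may assume that $\dim H=\infty$ and that $j$ is large. Constants $C$ depend only on $\varepsilon$ and the error law.

*Truncation.* Let $X_k=\xi_k/\sqrt N$ for $k\le2N$, and let $q=2^{-15}$. Split $[0,1]$ into $\Delta_l=(q^{l+1},q^l]$ for $0\le l<j$, and $\Delta_j=[0,q^j]$. Define
$$\Gamma_l=\mathbb E[\xi_1\otimes\xi_1;\|X_1\|\in\Delta_l],\qquad\nu_l=\operatorname{tr}\Gamma_l,\qquad\omega_j=\sum_{l\le j}2^{-l/2}\nu_l .$$
For fixed $l$ and $\xi_1$, the condition $\|X_1\|\in\Delta_l$ holds for at most 31 values of $j$. Hence $\sum_j\omega_j<\infty$.

Let $Z_{k,l}$ be $X_k\mathbf 1\{\|X_k\|\in\Delta_l\}$ minus its mean. Then
$$\mathbb E\|Z_{k,l}\|^p\le Cq^{(p-2)l}\nu_l/N,\qquad p=2,3,4.\tag{11}$$
Let $(Z'_{k,l})_{l\le j}$, $k\le 2N$, be independent centred Gaussian vectors in $H^{j+1}$ with the covariance of $(Z_{k,l})_{l\le j}$. They also satisfy (11), by the equivalence of Gaussian moments. A prime will mean that $Z$ is replaced by $Z'$.

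Put $Y(t)=\sum_{k\le Nt}\sum_lZ_{k,l}$. Outside an event of probability at most $2N\,\mathbb P\{\|\xi_1\|^2>N\}$, which is summable in $j$, the paths $S^{(j)}$ and $Y$ differ only by the centring. This difference is at most $2\mathbb E[\|\xi_1\|^2;\|\xi_1\|^2>N]\le\varepsilon$.

*Decomposition.* Let $\Pi_l$ be the orthogonal projection onto the span of $2^l$ leading eigenvectors of $\Gamma_l$ and the first $2^l$ vectors of a fixed orthonormal basis. With $[t]_l=2^{-l}\lfloor2^lt\rfloor$, write $Y=Y_1+Y_2+Y_3$, where
$$Y_1(t)=\sum_l\sum_{k\le N[t]_l}\Pi_lZ_{k,l},\qquad Y_2(t)=\sum_l\sum_{N[t]_l<k\le Nt}\Pi_lZ_{k,l},\qquad Y_3(t)=\sum_{k\le Nt}U_k,$$
and $U_k=\sum_l(I-\Pi_l)Z_{k,l}$. We shall use Hölder's inequality in the form
$$\Big(\sum_l y_l\Big)^4\le C\sum_l2^{l/2}y_l^4.\tag{12}$$

*The term $Y_2$.* On each of $2^{l+1}$ intervals, the level $l$ term is a partial sum of at most $N2^{-l}$ independent centred vectors. By Doob's inequality and (11), its supremum there has fourth moment at most
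$$C(2^{-l}q^{2l}\nu_l+4^{-l}\nu_l^2)\le C4^{-l}\nu_l .$$
Summing over the intervals and using (12), we get $\mathbb E\|Y_2\|_\infty^4\le C\omega_j$.

*The term $Y_3$.* The sets $\Delta_l$ are disjoint, so
$$N\operatorname{Cov}U_1\le\Sigma:=\sum_l(I-\Pi_l)\Gamma_l(I-\Pi_l).$$
The choice of eigenvectors gives $\|\Sigma\|\le\sum_l2^{-l}\nu_l\le\omega_j$. The fixed basis vectors give $\operatorname{tr}\Sigma\to0$ by dominated convergence, because the level $l$ of a fixed value of $\xi_1$ tends to infinity with $j$.

By (11) and (12), the martingale $\|Y_3(k/N)\|^2-k\,\mathbb E\|U_1\|^2$ has terminal variance at most
$$2N\,\mathbb E\|U_1\|^4+8\|\Sigma\|\operatorname{tr}\Sigma\le C\omega_j .$$
Since $2N\,\mathbb E\|U_1\|^2\to0$, Doob's inequality gives $\mathbb P\{\|Y_3\|_\infty>\varepsilon\}\le C\omega_j$. The same bounds hold for $Y_2'$ and $Y_3'$.

*The term $Y_1$.* Write $Y_1=\sum_ic_ip_i$. Here $i=(l,e,t)$, where $e$ runs through an orthonormal basis of $\operatorname{Im}\Pi_l$ and $t$ through the multiples of $2^{-l}$ in $(0,2]$. Further, $p_i=e\mathbf 1_{[t,2]}$, and $c=\sum_kc^{(k)}$ with
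$$c_i^{(k)}=\langle Z_{k,l},e\rangle\,\mathbf 1\{t-2^{-l}<k/N\le t\}.$$
There are at most $4^{l+1}$ indices of level $l$. Thus the numbers $\varepsilon_i=8^{-l-1}\varepsilon$ have sum at most $\varepsilon$.

Let the $\theta_i$ be i.i.d. with a fixed smooth density supported in $[-1,1]$. For a deterministic vector $y$, put
$$\psi(y)=\mathbb P\Big\{f\Big(\sum_i(y_i+\varepsilon_i\theta_i)p_i\Big)>5\varepsilon\Big\}.$$
Differentiating the product density gives $|\partial_i\partial_{i'}\partial_{i''}\psi|\le C/(\varepsilon_i\varepsilon_{i'}\varepsilon_{i''})$.

Replace the independent vectors $c^{(k)}$ one at a time by their Gaussian counterparts. The Taylor terms of orders one and two cancel. Each $c^{(k)}$ involves at most $2^{l+1}$ coordinates of level $l$, so Minkowski's inequality and (11) give
$$|\mathbb E\psi(c)-\mathbb E\psi(c')|\le CN\Big(\sum_l16^l(q^l\nu_l/N)^{1/3}\Big)^3=C\Big(\sum_l2^{-l}\nu_l^{1/3}\Big)^3\le C\omega_j .$$

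*Conclusion.* Let $\preceq$ denote inequality up to a summable term independent of $f$. We have shown that
$$\mathbb P\{f(S^{(j)})>9\varepsilon\}\preceq\mathbb P\{f(Y_1)>6\varepsilon\}\le\mathbb E\psi(c)\preceq\mathbb E\psi(c')\le\mathbb P\{f(Y_1')>4\varepsilon\}\preceq\mathbb P\{f(Y')>2\varepsilon\}.$$
The Gaussian walk $Y'$ has step covariance $\Gamma^{(j)}/N$, where $\Gamma^{(j)}=\operatorname{Cov}(\xi_1\mathbf 1\{\|\xi_1\|^2\le N\})$. We have $\Gamma^{(j)}\le\Gamma$ and $\operatorname{tr}(\Gamma-\Gamma^{(j)})\to0$.

Let $Y''$ be an independent centred Gaussian walk with step covariance $(\Gamma-\Gamma^{(j)})/N$. For large $j$, $\mathbb P\{\|Y''\|_\infty\le\varepsilon\}\ge1/2$, and so
$$\mathbb P\{f(Y')>2\varepsilon\}\le2\,\mathbb P\{f(Y'+Y'')>\varepsilon\}.$$
Finally, $Y'+Y''$ has the law of $W([\cdot]_j)$, and $\mathbb E\|W-W([\cdot]_j)\|_\infty^4\le C/N$. □

**Lemma 4.** *Let $\phi_j:H\to[0,\infty)$ satisfy $\sum_j\phi_j(g)^2\le\|g\|^2$ for all $g$, and let $\rho>0$. Almost surely, for all large $j$, one can cut $[N,2N)$ into finitely many intervals $I_i$ and find $g_i\in H$ such that*
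$$\|\sqrt N\,\delta_m-g_i\|\le\rho\quad(m\in I_i),\qquad\sum_i\phi_j(g_i)\le\rho .$$

*Proof.* Let $\mathcal G_j$ be the set of step functions on $[1,2)$ whose successive values $g_i$ satisfy $\sum_i\phi_j(g_i)\le\rho$. It contains $0$. The function
$$f_j(p)=\inf_{\gamma\in\mathcal G_j}\ \sup_{1\le t<2}\|p(t)/t-\gamma(t)\|-\rho/2$$
is 1-Lipschitz on $\mathcal E$.

Let $\Lambda$ be the sum of the supremum norm and the Hölder seminorm of exponent $1/3$ of $W(t)/t$ on $[1,2]$. By Kolmogorov's criterion, $\Lambda$ has moments of all orders. Cut $[1,2)$ into $K=1+\lfloor(2\Lambda/\rho)^3\rfloor$ equal intervals, and let $g_i$ be the values of $W(t)/t$ at their left ends. The resulting step function is within $\rho/2$ of $W(t)/t$, and it does not depend on $j$.

Thus $f_j(W)>0$ implies $\sum_i\phi_j(g_i)>\rho$, hence $\sum_i\phi_j(g_i)^2>\rho^2/K$. On the other hand, $\sum_j\sum_i\phi_j(g_i)^2\le K\Lambda^2$. Counting the indices $j$ and taking expectations gives
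$$\sum_j\mathbb P\{f_j(W)>0\}\le\rho^{-2}\,\mathbb E[K^2\Lambda^2]<\infty .$$
By Lemma 3 and the Borel–Cantelli lemma, almost surely $f_j(S^{(j)})<\rho/2$ for all large $j$. It remains to note that $S^{(j)}(t)/t=\sqrt N\delta_m$ at $t=m/N$. □

**Proof of Theorem 1.** *Sufficiency.* Choose $c>0$ with $ma_m\ge2c$ for all $m$. Take $t_j=\sqrt N$ and $\beta_j=c/N$, so that $\beta_j\le a_m$ on $[N,2N)$. By Lemma 2, we may apply Lemma 4 to
$$\phi_j(g)=\tfrac12\sqrt{N\beta_j}\,\|w(g/\sqrt N,\beta_j)\|.\tag{13}$$
On $I_i$, use (8) with $d=g_i/\sqrt N$ and $w_i=w(d,\beta_j)$. Then
$$\sum_i\|w_i\|\le2\rho/\sqrt c,\qquad\Theta_m\le6\rho^2/c+B(a_m,w_i).$$
Fix $\tau>0$. By (7), if $\rho$ is small enough and $j$ is large, then $2\Theta_m\le\tau^2$ and $2\sum_i\|w_i\|\le\tau$. By (9), almost surely for all large $j$,
$$\max_{N\le m\le2N}\|z_m\|\le2\tau+\|z_N\|,\qquad\|z_{2N}\|\le2\tau+(1+c/2)^{-1/2}\|z_N\|.$$
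Hence $\limsup\|z_m\|\le C\tau$, where $C$ depends only on $c$. Let $\tau\to0$ along a sequence.

*Necessity.* Suppose that (5) fails. For each $k\ge1$, put $\eta=2^{-k}$ and $\theta=4^{-k}$. Choose an integer $K$ with $\theta^2\log K\ge3$, and then $n_0\ge k$ with $Kn_0a_{n_0}\le1/8$. Set $n=n_k=Kn_0$, $\sigma^2=1/(8n)$ and $D=2^kn^2$. On $H_k=\mathbb R\oplus\mathbb R^D$, define
$$A_k(t,y)=(\sigma t,y),\qquad M_k=\{(t,y):\|y\|_1\le\theta t\}.$$
The error in $H_k$ is uniform on the $2D$ vectors $(0,\pm\eta e_i)$.

Take the orthogonal sum over $k$, with independent components of the error and $u_{ex}=x_1=0$. The errors are bounded, $A$ is injective, and (4) acts on each $H_k$ separately.

With probability at least $1-2^{-k}$, the first $n$ errors in $H_k$ use distinct vectors $e_i$. For $m\le n$, the component $y\in\mathbb R^D$ of $\delta_m$ then has exactly $m$ nonzero coordinates, each of modulus $\eta/m$. If $0\le\theta t\le\eta$, the projection of $(t,y)$ onto $M_k$ is
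$$(t+\theta\lambda,\ y-\lambda\operatorname{sign}y),\qquad\lambda=\frac{\eta-\theta t}{m+\theta^2}.$$
Indeed, this point lies in $M_k$, and the residual $\lambda(-\theta,\operatorname{sign}y)$ is orthogonal to it and lies in the polar cone.

Write the first coordinate of $x_m$ in $H_k$ as $\eta p_m/\theta$. Projection onto a cone is positively homogeneous, so by induction
$$p_{m+1}=\frac{m(1-\sigma^2)p_m+\theta^2}{(1+a_m)(m+\theta^2)}\in[0,1].$$
It follows that
$$1-p_{m+1}\le\frac{1-p_m}{1+\theta^2/m}+\sigma^2+a_m .$$
Iterating from $n_0$ to $n$ gives
$$1-p_n\le(1+\theta^2\log K)^{-1}+n(\sigma^2+a_{n_0})\le\tfrac12 .$$
By the Borel–Cantelli lemma, almost surely $\|x_{n_k}\|\ge2^{k-1}$ for all large $k$. □

**Proof of Theorem 2.** Let $\alpha_j=Na_N$. On $[N,2N]$ we have $\alpha_{j+1}/2\le ma_m\le2\alpha_j$. Hence (6) is equivalent to $\sum_je^{-\varepsilon\alpha_j}<\infty$ for all $\varepsilon>0$.

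*Sufficiency.* In this case $\alpha_j\to\infty$. Apply Lemma 3 to $f(p)=\|p\|_\infty-\rho\sqrt{\alpha_{j+1}}$, with $\rho>0$ arbitrary. By Fernique's theorem, $\|W\|_\infty$ has a Gaussian tail, so $\|S^{(j)}\|_\infty^2=o(\alpha_{j+1})$ almost surely. Thus $\|\delta_m\|^2=o(a_m)$.

Take $d=w=0$ in Lemma 1. Then $\Theta_m\to0$ by (7). Since $\sum a_m=\infty$, (9) gives $z_m\to0$.

*Necessity.* Let $M$ be the positive cone of $\ell^2$. Put $t_i=2^{-i}$ and
$$Ae_i=t_i^2e_1+t_ie_2+t_ie_{i+2}\quad(i\ge1),\qquad u_{ex}=-e_1,\qquad x_1=0 .$$
Then $A$ is injective, its Hilbert–Schmidt norm is less than one, and $x_*=0$. Take $S_m=V(m)e_2$, where $V$ is a standard real Brownian motion. With $\bar\eta_m=V(m)/m$,
$$f_m(x):=\|Ax-\bar u_m\|^2-\|\bar u_m\|^2=\|Ax\|^2+2\sum_it_i(t_i-\bar\eta_m)\langle x,e_i\rangle .$$

Fix $\lambda\in(0,1]$. Define $\kappa,d>0$ by $\kappa^2=Nd^2=41\lambda(4+\alpha_j)$, and note that $d\to0$ as $j\to\infty$. Consider the event
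$$E_j=\{2Nd\le V(t)\le4Nd\ \text{ for all }t\in[N,2N]\}.$$
On $E_j$ we have $d\le\bar\eta_m\le4d$ for $N\le m\le2N$. For $x\in M$, this gives
$$f_m(x)\ge-2\bar\eta_m\|x\|\sum_{t_i<\bar\eta_m}t_i\ge-64d^2\|x\|.$$
For large $j$, choose $i$ with $d/10<t_i\le d/5$. Then
$$f_m(\lambda e_i)\le\lambda(5t_i^2-2dt_i)\le-\lambda d^2/10 .$$

We claim that, on $E_j$, no integer $n\in[N,3N/2]$ satisfies
$$\|x_n\|\le\lambda\quad\text{and}\quad\frac1{2N-n}\sum_{m=n+1}^{2N}\|x_m\|\le\frac\lambda{1280}.\tag{14}$$
Otherwise, summing (10) with $x=\lambda e_i$ over $n\le m<2N$ would give
$$\frac N2\cdot\frac{\lambda d^2}{20}\le\|x_n-\lambda e_i\|^2+\lambda^2Na_N\le\lambda^2(4+\alpha_j),$$
contrary to the choice of $d$.

Let $D_j=\{|V(N/2)|\le\sqrt N\}$, so that $\mathbb P(D_j)\ge1/2$. The event $E_j$ occurs as soon as
$$|V(N)/\sqrt N-3\kappa|\le\kappa/2\quad\text{and}\quad\sup_{N\le t\le2N}|V(t)-V(N)|\le\kappa\sqrt N/2 .$$
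Since $\kappa^2\ge164\lambda$, the Gaussian density and the independence of increments give, on $D_j$,
$$\mathbb P\big(E_j\mid V(t),\,t\le N/2\big)\ge c_\lambda' e^{-25\kappa^2}=c_\lambda e^{-1025\lambda\alpha_j}=:p_j,\tag{15}$$
with constants $c_\lambda',c_\lambda>0$.

If (6) fails, choose $\lambda$ so small that $\sum p_j=\infty$, and keep only the indices $j$ of a parity for which the series still diverges. Then $\sum p_j\mathbf 1_{D_j}=\infty$ with positive probability. For otherwise this sum would be bounded on an event of probability at least $3/4$, and integrating over that event would give $\sum p_j<\infty$.

By Lévy's conditional Borel–Cantelli lemma, infinitely many $E_j$ occur with positive probability. On that event, the impossibility of (14) excludes $x_m\to0$. □

**Proof of Theorem 3.** Take $s=(A^*A)^\mu v$ and $b=x_*-s$. Since $x_*=P_Ms$, we have $\langle b,z\rangle\ge0$ on $M_0$. The inequality $t^{2\mu}\le1+t$ and the spectral theorem give
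$$\|(A^*A)^\mu h\|^2\le a^{2\mu}\big(\|h\|^2+\|Ah\|^2/a\big).$$
Hence $B(a,w)\le2\|v\|^2a^{2\mu}$.

Let $t_j=\sqrt N$, let $\beta_j$ be the value of $a_m$ on $[N,2N)$, and put $\gamma=\mu/(1+2\mu)$. The hypotheses of Lemma 2 hold, and $N\beta_j=cN^{2\gamma}$. Apply Lemma 4 to (13) with $\rho=1$. We obtain $\sum_i\|w_i\|\le CN^{-\gamma}$. We also obtain $\Theta_m\le CN^{-2\gamma}$, because the middle term of $\Theta_m$ vanishes. By (9), almost surely for large $j$,
$$\max_{N\le m\le2N}\|z_m\|\le CN^{-\gamma}+\|z_N\|,\qquad\|z_{2N}\|\le CN^{-\gamma}+(1+N\beta_j/2)^{-1/2}\|z_N\|.$$
As $N\beta_j\to\infty$, the second inequality bounds $N^\gamma\|z_N\|$. The first then gives the result. □

**Proof of Theorem 4.** We use Bernstein's inequality in Hilbert space [10]. For i.i.d. centred vectors satisfying (3), it states that
$$\mathbb P\{\|S_n\|\ge t\}\le2\exp\big(-t^2/(2n\sigma^2+2Lt)\big).$$
It shows that, outside an event of probability $O(N^{-2})$, $\|\delta_k\|\le Cj/\sqrt k$ for all $k\le4N$. With $d=w=0$, induction in (8) gives
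$$\|z_m\|^2\le\|z_1\|^2+4\|x_*\|^2+2\sum_{k<m}\|\delta_k\|^2 .$$
Thus, for any gain and outside the same event,
$$\max_{m\le4N}\|z_m\|\le Cj^{3/2}.\tag{16}$$

*Sufficiency.* Fix $\rho>0$. For an orthogonal projection $\Pi$, the vector $(I-\Pi)\xi_1$ satisfies (3) with $2L$ in place of $L$ and
$$\sigma^2=\mathbb E\big[\|(I-\Pi)\xi_1\|^2e^{\|\xi_1\|/(2L)}\big].$$
This can be made arbitrarily small with $\Pi$ of finite rank. Bernstein's inequality and a union bound therefore provide $C$, $\Pi$ and an integer $K\ge3C/\rho$ such that, outside an event of probability $O(N^{-2})$,
$$\|S_m\|\le C\sqrt{Nj},\qquad\|(I-\Pi)S_m\|\le\rho\sqrt{Nj},\qquad\|S_m-S_{m'}\|\le\rho\sqrt{Nj}$$
for all $m,m'\in[N,4N)$ with $|m-m'|\le3N/K$.

In case (a), put $t_j=\sqrt{N/j}$ and $\beta_j=cj/N$ for $j\ge2$, where $c>0$ is such that $\beta_j\le a_m$ on $[N,4N)$. Let $\mathcal C$ be a finite $\rho$-net of the ball of radius $C$ in $\operatorname{Im}\Pi$. On each of $K$ equal subintervals of $[N,4N)$, the vector $t_j\delta_m$ stays within $4\rho$ of some $g_i\in\mathcal C$.

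Use $d=g_i/t_j$ and $\beta=\beta_j$ in (8). By Lemma 2, $w(g/t_j,\beta_j)\to0$ for each $g\in\mathcal C$. Hence $\sum_i\|w_i\|=o(1)$ and $\Theta_m\le32\rho^2/c+o(1)$.

In case (b), take $d=w=0$. The bound on $\|S_m\|$ gives $\Theta_m=o(1)$.

In both cases, for $n=N$ and $2N\le m\le4N$, the product in (9) is at most $e^{-c'j}$ for some $c'>0$. Given $\varepsilon>0$, choose $\rho$ small. Then (9) and (16) give $\mathbb P\{\|z_m\|>\varepsilon\}=O(m^{-2})$.

*Necessity in (a).* Suppose that $\liminf ma_m/\log m=0$. Choose $n_k\to\infty$ such that $\sigma_k^2:=a_{n_k}+1/n_k\le1/2$ and $n_k\sigma_k^2\le8^{-k}\log n_k$. Take $M=H=\ell^2$, $A=\operatorname{diag}(\sigma_k)$ and $u_{ex}=x_1=0$. Let the errors have independent Gaussian coordinates with variances $4^{-k}$.

The $k$th coordinate of $x_m$ is $\sum_{i<m}c_{m,i}\langle\delta_i,e_k\rangle$, where all $c_{m,i}\ge0$ and
$$c_{m,i}\ge\sigma_k\Big(\frac{1-\sigma_k^2}{1+\sigma_k^2}\Big)^{m-i}\quad\text{for }i\ge n_k .$$
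Let $2n_k\le m\le3n_k$. Since $n_k\sigma_k^2\ge1$, the coefficients have sum at least $c/\sigma_k$, for an absolute constant $c>0$. All covariances of the variables $\langle\delta_i,e_k\rangle$, $i<m$, are at least $4^{-k}/m$.

The coordinate is therefore centred Gaussian with variance at least $c^22^k/(3\log n_k)$. For large $k$, this gives $\mathbb P\{\|x_m\|>1\}\ge n_k^{-1/2}$ on $[2n_k,3n_k]$, and the series diverges.

*Necessity in (b).* Take the problem of Theorem 2 and suppose that convergence is almost complete. Then $\mathcal N=\#\{m:\|x_m\|>\lambda/2560\}$ has finite mean. For large $j$, if $\mathcal N<\sqrt N$ and (16) holds, some $n\in[N,3N/2]$ satisfies (14). Hence $\mathbb P(E_j)=O(N^{-1/2})$.

But (15) gives $\mathbb P(E_j)\ge p_j/2$. It follows that $\liminf\alpha_j/j\ge(\log2)/(2050\lambda)$. As $\lambda$ is arbitrarily small, $ma_m/\log m\to\infty$. □

**Proof of Corollary 1.** By Theorems 1, 2 and 4, only the assertion about the perturbation needs proof. Let $h_m$ be the difference between the perturbed and unperturbed iterates. It depends only on $\xi_1,\dots,\xi_{m-1}$. Since $P_M$ and $I-A^*A$ are nonexpansive,
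$$\mathbb E\big[\|h_{m+1}\|^2\mid\xi_1,\dots,\xi_{m-1}\big]\le(1+a_m)^{-2}\|h_m\|^2+a_m^2\,\mathbb E\|\xi_1\|^2 .$$
Thus $\|h_m\|^2+\mathbb E\|\xi_1\|^2\sum_{k\ge m}a_k^2$ is a nonnegative supermartingale. Its mean tends to zero, because $\sum a_m=\infty$ and $\sum a_m^2<\infty$. Hence $h_m\to0$ almost surely. □

## References

[1] A. Bakushinsky, A. Goncharsky, *Ill-Posed Problems: Theory and Applications*, Kluwer, Dordrecht, 1994.

[2] A. Dahmani, F. Bouhmila, Consistency of Landweber algorithm in an ill-posed problem with random data, C. R. Acad. Sci. Paris, Ser. I 343 (2006) 487–491.

[3] B. Eicke, Iteration methods for convexly constrained ill-posed problems in Hilbert space, Numer. Funct. Anal. Optim. 13 (1992) 413–429.

[4] U. Einmahl, Strong invariance principles for partial sums of independent random vectors, Ann. Probab. 15 (1987) 1419–1440.

[5] U. Einmahl, On the almost sure behavior of sums of iid random variables in Hilbert space, Ann. Probab. 19 (1991) 1227–1263.

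[6] B. Harrach, T. Jahn, R. Potthast, Beyond the Bakushinskii veto: regularising linear inverse problems without knowing the noise distribution, Numer. Math. 145 (2020) 581–603; arXiv:1811.06721.

[7] Q. Jin, W. Wang, Dual gradient method for ill-posed problems using multiple repeated measurement data, arXiv:2211.14454.

[8] P. Major, An improvement of Strassen's invariance principle, Ann. Probab. 7 (1979) 55–61.

[9] A. Neubauer, Tikhonov-regularization of ill-posed linear operator equations on closed convex sets, J. Approx. Theory 53 (1988) 304–320.

[10] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. 22 (1994) 1679–1706.

[11] O. Scherzer, A modified Landweber iteration for solving parameter estimation problems, Appl. Math. Optim. 38 (1998) 45–68.

[12] A. Shapiro, Directionally nondifferentiable metric projection, J. Optim. Theory Appl. 81 (1994) 203–204.

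[13] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, in: Proc. 20th International Conference on Machine Learning, 2003, pp. 928–936.
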